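# The Minimax Selection Threshold for Small-n-Large-p Sparse Logistic Regression with Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strong the relevant predictors must be for exact variable selection in logistic regression with an arbitrary deterministic design and bounded log-odds. With $P$ predictors, $k$ relevant ones and maximal leverage $h$ in the true model, the minimax separation is of order $\log P+k\exp\{-\Theta(1/h)\}$. The second term has no counterpart in linear regression. The upper bound is attained by an information criterion in which the likelihood is replaced by a randomized convex loss with an exact symmetry. For bounded designs satisfying the Sparse Riesz Condition, $n\beta_{min}^2\ge C\log P$ suffices for consistency with no further condition on $k$, and a stepwise search finds the true model. The likelihood cannot achieve this. For $\sqrt{n\log P}\ll k\ll n/\log P$, the Generalized Information Criterion can be inconsistent for every penalty, even on an orthogonal design.

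## 1 Introduction

Consider a deterministic $n\times P$ matrix $X$ with columns $x_1,\dots,x_P$, one of which may be the intercept. The responses $y_i\in\{-1,1\}$ are independent and

$$\mathcal P(y_i=1)=p(\eta_i),\qquad p(t)=\frac1{1+e^{-t}},\qquad \eta=X\beta_0 .$$

We wish to recover the true model $s_0=\{j:\beta_{0,j}\ne0\}$. Its size is denoted by $k$, and $\beta_{min}=\min_{j\in s_0}|\beta_{0,j}|$. The standard selector minimizes the Generalized Information Criterion

$$GIC(s)=-2l_n(s)+a_n|s|,$$

where $l_n(s)$ is the maximized loglikelihood of model $s$ and $a_n$ is a penalty (cf. [1], [2]).

In the Gaussian linear model with a well-conditioned design, best subset selection succeeds once $n\beta_{min}^2\gtrsim\log P$, whatever $k$ is, and this order is optimal [3]. Results for logistic regression ask for more. Szymanowski and Mielniczuk [4] study GIC under the condition $\tilde\lambda_{min}/\tilde N^2\gg k_n\log P$. Here $k_n\ge k$ caps the model size, $\tilde\lambda_{min}$ is a minimal sparse eigenvalue of $X^\top X$, and $\tilde N$ is a maximal sparse row norm. The ratio is a lower bound for $1/h$, where $h$ is the largest leverage in the true model. For bounded designs their condition amounts to $k_n^2\log P\ll n$.

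Later results have similar restrictions. The support recovery theorems of [5] and [6] need $n\gtrsim k^3\log P$, and the GIC theorem for generalized linear models in [7] needs a penalty of order at least $k$. The order $\sqrt{\log P/n}$ for $\beta_{min}$ is reached by thresholding methods in [7] and [8]. Both assume an $\ell_\infty$ invertibility condition on the score map, which eigenvalue conditions do not imply. For a single model of dimension $k$, the bias of maximum likelihood is known to matter beyond $k\approx\sqrt n$, and the jackknife moves this limit to $n^{2/3}$ [9].

We ask which of these restrictions belong to the proofs, which to the likelihood, and which to the selection problem itself. Signal strength is measured by the separation $\delta$ familiar from linear regression, which equals $n\beta_{min}^2$ when $X^\top X=nI$. For bounded log-odds we prove that the smallest separation $\delta^*$ permitting selection on every design satisfies

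$$c\left(\log P+k\,e^{-C/h}\right)\le\delta^*\le C\left(\log P+k\,e^{-c/h}\right).\tag{1}$$

A leverage condition is therefore unavoidable. However, the linear-model threshold is reached when $1/h$ is of order $\log(k/\log P)$, rather than $k\log P$. The upper bound needs no cap on model size, and it involves the irrelevant predictors only through $\delta$. It is attained by a new criterion, and we show that no penalty makes GIC attain it.

Section 2 defines the criterion and Section 3 proves (1). Section 4 specializes the result to the Sparse Riesz Condition and proves the failure of GIC. Section 5 treats the stepwise search.

## 2 Preliminaries

Throughout, $P\ge4$, $k\ge1$ and

$$\max_i|\eta_i|\le B\tag{2}$$

for a known $B\ge1$. In [4] this role is played by the Cauchy–Schwarz bound on $\max_i|\eta_i|$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $B$ and may change between lines. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

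Let $V_s$ be the span of the columns in $s$, and let $H_s$ be the orthogonal projection onto it. Put

$$V=V_{s_0},\qquad H=H_{s_0},\qquad h_i=H_{ii},\qquad h=\max_ih_i .$$

Note that $\sum_ih_i\le k$. Write $m(s)=|s\setminus s_0|$ and $l(s)=|s_0\setminus s|$. As in [3], the separation is measured per omitted variable:

$$\delta=\min_{|s|\le2k,\ l(s)\ge1}\frac{\|(I-H_s)\eta\|^2}{l(s)} .$$

Set $R=B+1$ and $T=4R+3$. Let $\rho$ be the convex function that vanishes on $(-\infty,0]$ and has

$$\rho''(x)=\big(\min\{x,\,1,\,T-x\}\big)_+ .$$

Thus $0\le\rho'\le T$, and $\rho''$ is 1-Lipschitz and equals 1 on $[1,T-1]$. Independently of the data, draw independent exponential variables $E_1,\dots,E_n$ with mean 2. For $u\in\mathbb R^n$ define

$$L(u)=\sum_{i=1}^n\ell_i(u_i),\qquad \ell_i(x)=\rho(E_i-R-y_ix)+\tfrac12(|x|-R)_+^2 .$$

This function is convex and coercive. The *Symmetrized Information Criterion* is

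$$SIC(s)=L_s+a_n|s|,\qquad L_s=\min_{u\in V_s}L(u).$$

The same $E_i$ are used for all models, and $\hat s$ denotes any minimizer of SIC over all subsets of $\{1,\dots,P\}$.

For $|x|\le R$, averaging $\ell_i(x)$ over $E_i$ gives a multiple of the exponential loss $e^{-y_ix/2}$ of boosting [10]. The symmetry we need is lost in that average. Related devices are local case-control sampling [11] and symmetric trimming in censored regression [12].

We use two known inequalities. Call a random vector $Z$ *$\sigma$-subgaussian* if $\mathbb Ee^{\langle a,Z\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$. For such $Z$, any matrix $A$ and any $t>0$, Theorem 2.1 of [13] implies

$$\mathcal P\left(\|AZ\|>\sigma\big(\|A\|_F+\|A\|\sqrt{2t}\big)\right)\le e^{-t}.\tag{3}$$

Next, let $\epsilon$ be a vector of independent fair signs, and let $\epsilon^{(i)}$ be $\epsilon$ with its $i$-th sign reversed. The logarithmic Sobolev inequality on the cube and Herbst's argument ([14], Section 5.2) give

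$$\max_\epsilon\sum_i\big(f(\epsilon)-f(\epsilon^{(i)})\big)^2\le v\quad\Longrightarrow\quad\mathbb Ee^{f-\mathbb Ef}\le e^{v}.\tag{4}$$

Finally, the Kullback–Leibler divergence between the laws of the responses under log-odds $\eta$ and $\tilde\eta$ is at most $\|\eta-\tilde\eta\|^2/8$, because $p'\le1/4$.

## 3 Main results

Put $W_i=E_i-R-y_i\eta_i$, so that the first term of $\ell_i(\eta_i+v)$ is $\rho(W_i-y_iv)$. Call row $i$ *active* if $W_i>-1$. For an inactive row, $\ell_i(\eta_i+v)=0$ whenever $|v|\le1$.

**Lemma 1** *Given $W=(W_1,\dots,W_n)$, the responses of the active rows are independent fair signs.*

**Proof**

Let $y=\pm1$ and $w>-1$. By (2), $w+R+y\eta_i>0$. Hence the density of $(y_i,W_i)$ at $(y,w)$ is

$$p(y\eta_i)\cdot\tfrac12e^{-(w+R+y\eta_i)/2}=\frac{e^{-(w+R)/2}}{4\cosh(\eta_i/2)} .\tag{5}$$

This does not depend on $y$, and the pairs $(y_i,W_i)$ are independent. □

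By (2) and (5), there are $\kappa=\kappa(B)\in(0,1/4)$ and deterministic intervals $I_i\subseteq[2R+1,2R+2]$ with $\mathcal P(W_i\in I_i)=4\kappa$. Let

$$\xi_i=1\{W_i\in I_i\},\qquad G=\{i:\xi_i=1\}.$$

The rows of $G$ are active and supply curvature:

$$\rho''(W_i\pm v)=1\qquad\text{for } i\in G,\ |v|\le2R.\tag{6}$$

Put $\theta_0=\kappa^4/(16T^2)$ and $\theta=\min(h,\theta_0)$.

When $1/h\ll\log k$, the rows of $G$ need not determine a vector of $V$. The next lemma repairs this with few extra rows. Its proof adapts the barrier method of [15] and its online form in [16].

**Lemma 2** *There is a set $J$, depending only on $G$ and containing all rows with $h_i>\theta$, such that $\mathbb E|J|\le Cke^{-c/h}$ and*

$$\sum_{i\in G\cup J}v_i^2\ge\kappa\|v\|^2\qquad\text{for all }v\in V.\tag{7}$$

**Proof**

Let the columns of $U$ be an orthonormal basis of $V$, and let $U_i^\top$ be its rows. Then $\|U_i\|^2=h_i$ and $\sum_iU_iU_i^\top=I$. Start with $M_0=I$. At step $i$ compute $\tau_i=U_i^\top M_{i-1}^{-1}U_i$. If $h_i>\theta$ or $\tau_i>2\theta$, put $i$ into $J$ and set $M_i=M_{i-1}$. Otherwise set

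$$M_i=M_{i-1}+\zeta_iU_iU_i^\top,\qquad\zeta_i=\xi_i/\kappa-2 .$$

In the second case $1+\zeta_i\tau_i\ge1-4\theta>0$, so every $M_i$ is positive definite. For $i=n$ this says

$$\kappa^{-1}\sum_{i\in G\setminus J}U_iU_i^\top+2\sum_{i\in J}U_iU_i^\top\succ I,$$

which gives (7).

Fix $j$ with $0<h_j\le\theta$. Put $q_i=U_j^\top M_i^{-1}U_j$ and $r=\kappa^2/(8\theta)\ge1$. We claim that $q_i^r$ is a supermartingale. Condition on $\xi_1,\dots,\xi_{i-1}$, which determine whether $i\in J$. If $i\in J$, nothing changes. Otherwise the Sherman–Morrison formula gives $q_i=q_{i-1}(1-x)$, where

$$x=\frac{\zeta_i\,\omega}{1+\zeta_i\tau_i},\qquad\omega=\frac{(U_j^\top M_{i-1}^{-1}U_i)^2}{q_{i-1}}\le\tau_i\le2\theta .$$

We have $\mathbb E\zeta_i=2$, $|\zeta_i|\le1/\kappa$ and $|\zeta_i\tau_i|\le1/2$. Hence

$$|x|\le2\omega/\kappa,\qquad |rx|\le1,\qquad \mathbb Ex\ge\omega(2-4\theta/\kappa^2)\ge\omega .$$

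The claim follows from

$$\mathbb E(1-x)^r\le\mathbb Ee^{-rx}\le1-r\omega+4r^2\omega^2/\kappa^2\le1 .$$

Since $q_0=h_j$ and $q_{j-1}=\tau_j$, Markov's inequality gives

$$\mathcal P(j\in J)\le\big(h_j/(2\theta)\big)^r\le(h_j/\theta)2^{-r}.$$

Rows with $h_j=0$ never enter $J$. Therefore $\mathbb E|J|\le\#\{i:h_i>\theta\}+(k/\theta)2^{-r}$. If $h\le\theta_0$, the first term vanishes and the second is at most $Cke^{-c/h}$. If $h>\theta_0$, the sum is at most $2k/\theta_0\le Cke^{-c/h}$. □

We now introduce an auxiliary fit. It depends on $\eta$ and is used only in the proofs. Let $\psi$ be the even function that vanishes on $[-1,1]$ and has $\psi''(v)=\min\{(|v|-1)_+,1\}$. Define $F(v)=\sum_if_i(v_i)$, where

$$f_i(v)=\begin{cases}v^2/2,&i\in J,\\ \rho(W_i-y_iv)\,1\{W_i>-1\}+\psi(v),&i\notin J.\end{cases}$$

Each $f_i''$ is 2-Lipschitz with values in $[0,2]$. For $i\in G\cup J$ we have $f_i''\ge1$ everywhere, by (6) and the definition of $\psi$. So by (7), $F$ is $\kappa$-strongly convex on $V$, whatever the responses of the active rows are. Put

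$$v^*=\arg\min_{v\in V}F(v),\qquad g^*=\nabla F(v^*),\qquad u^*=\eta+v^* .$$

Then $u^*\in V$ and $Hg^*=0$.

**Lemma 3** *Given $W$, the vectors $v^*$ and $g^*$ are $C$-subgaussian.*

**Proof**

Fix $W$, and hence $G$ and $J$. By Lemma 1, $v^*$ and $g^*$ are functions of independent fair signs, namely the responses of the active rows outside $J$. Reversing all these signs turns $F(v)$ into $F(-v)$. Both vectors are therefore odd functions of the signs and have mean zero.

Fix the signs, and let $v^*+\Delta^i$ be the minimizer after reversing sign $i$ alone. This reversal changes only the $i$-th coordinate of the gradient, by at most $2T$. Hence the change in $g^*$ is

$$\gamma^i=\nabla F(v^*+\Delta^i)-\nabla F(v^*)+d_ie_i,\qquad|d_i|\le2T,$$

where $e_i$ is the $i$-th coordinate vector, and $H\gamma^i=0$. Taking the inner product with $\Delta^i\in V$ gives $\kappa\|\Delta^i\|^2\le2T\sqrt{h_i}\,\|\Delta^i\|$. Since $i\notin J$,

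$$\|\Delta^i\|\le2T\sqrt{\theta_0}/\kappa=\kappa/2.\tag{8}$$

Let $D=\mathrm{diag}(f_j''(v_j^*))$ and $Q=U(U^\top DU)^{-1}U^\top$, so that $\|D\|\le2$ and $\|Q\|\le1/\kappa$. By Taylor's formula,

$$\gamma^i=D\Delta^i+d_ie_i+S^i,\qquad |S^i_j|\le(\Delta^i_j)^2 .$$

The equation $H\gamma^i=0$ then gives

$$\Delta^i=-Q(d_ie_i+S^i),\qquad\gamma^i=(I-DQ)(d_ie_i+S^i).\tag{9}$$

Let $\Delta$, $S$ and $\gamma$ be the matrices with these columns. By (8), the absolute column sums of $S$ are at most $\kappa^2/4$. Its absolute row sums are at most $\max_j\sum_i(\Delta_j^i)^2\le\|\Delta\|^2$. Schur's test yields $\|S\|\le\kappa\|\Delta\|/2$, and (9) gives $\|\Delta\|\le2T/\kappa+\|\Delta\|/2$. Thus

$$\|\Delta\|\le4T/\kappa,\qquad\|S\|\le2T,\qquad\|\gamma\|\le4T(1+2/\kappa).$$

These bounds hold for every choice of signs. It remains to apply (4) to $\langle a,v^*\rangle$ and $\langle a,g^*\rangle$. □

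The next lemma extends (7) to larger models. The added columns may have arbitrary leverage. Define

$$\Gamma(z)^2=\sum_{i\in G\cup J}z_i^2+\sum_{i=1}^n(|z_i|-2R)_+^2 .$$

**Lemma 4** *Let $t\ge1$. With probability at least $1-10Pe^{-t}$, for all $s\supseteq s_0$ and all $z\in V_s$,*

$$\|z\|^2\le C\big(\Gamma(z)^2+m(s)t\big).$$

**Proof**

Put $m=m(s)$ and $w=(I-H)z$. Applying (7) to $Hz=z-w$, we get

$$\|z\|\le\|Hz\|+\|w\|\le2\kappa^{-1/2}\big(\Gamma(z)+\|w\|\big).\tag{10}$$

This settles the case $V_s=V$. Otherwise take a $1/2$-net $\mathcal N$ of the unit sphere of $V_s\cap V^\perp$ with $|\mathcal N|\le5^m$. Then $\|w\|\le2\max_{a\in\mathcal N}\langle a,z\rangle$.

Put $b=\sqrt{\theta_0/(mt)}$ and split $a\in\mathcal N$ by coordinates as $a^0+a^1+a^2$. The part $a^0$ keeps the rows with $h_i>\theta$. Among the other rows, $a^1$ keeps those with $|a_i|>b$ and $a^2$ keeps the rest. Since $a^0$ is supported in $J$ and $\|a^1\|_1\le1/b$,

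$$\langle a^0+a^1,z\rangle\le2\Gamma(z)+2R/b .$$

By Hoeffding's lemma, the vector $Z$ with coordinates $1-\xi_i/(4\kappa)$ is $(8\kappa)^{-1}$-subgaussian. The matrix $A=H_s\,\mathrm{diag}(a^2)$ is deterministic and satisfies $\|A\|\le b$. Writing $H_s=H+(H_s-H)$ shows that

$$\|A\|_F^2\le\theta+mb^2\le2\theta_0 .$$

By (3), with probability at least $1-e^{-mt}$,

$$\|AZ\|\le\frac{2\sqrt{2\theta_0}}{8\kappa}\le\frac{\sqrt\kappa}8 .$$

On this event, every $z\in V_s$ satisfies

$$\langle a^2,z\rangle=\frac1{4\kappa}\sum_{i\in G}a^2_iz_i+\langle AZ,z\rangle\le\frac{\Gamma(z)}{4\kappa}+\frac{\sqrt\kappa}8\|z\|,$$

where $a_i^2$ denotes the $i$-th coordinate of $a^2$. If this holds for all $a\in\mathcal N$, then

$$\|w\|\le C\Gamma(z)+C\sqrt{mt}+\sqrt\kappa\,\|z\|/4,$$

and (10) gives the assertion. The total failure probability is at most $\min\{1,\sum_{m\ge1}(5Pe^{-t})^m\}\le10Pe^{-t}$. □

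**Lemma 5** *Let $t\ge1$. With probability at least $1-C(Pe^{-t}+ke^{-c/h}/t)$, the following hold for all models $s$ and all $u\in V_s$:*

$$L(u)-L(u^*)\ge c\|u-u^*\|^2-C\big(m(s)+1\big)t,\tag{11}$$

$$\|(I-H_s)v^*\|^2\le C\big(m(s)+l(s)\big)t.\tag{12}$$

**Proof**

Write $m=m(s)$ and $l=l(s)$. The matrices $(I-H_s)H$ and $H_{s\cup s_0}-H$ have norm at most 1 and ranks at most $l$ and $m$, respectively. There are at most $P^j$ models with $m+l=j$, and at most $P^j$ sets $s\cup s_0$ with $m=j$. Recall that $Hv^*=v^*$ and $Hg^*=0$. By Lemma 3, (3) and a union bound, outside an event of probability $CPe^{-t}$ we have (12) and

$$\|H_{s\cup s_0}g^*\|^2\le Cmt\qquad\text{for all }s.\tag{13}$$

Next we compare $\nabla L(u^*)$ with $g^*$. If $i\notin J$ and $|v_i^*|\le1$, then $\ell_i'(u_i^*)=g_i^*$. For every $i$, both numbers have modulus at most $T+|v_i^*|$. Hence $\|\nabla L(u^*)-g^*\|^2\le C\Omega$, where

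$$\Omega=\sum_{i\in J}\big(1+(v_i^*)^2\big)+\sum_{i=1}^n(v_i^*)^2\,1\{|v_i^*|>1\}.$$

Given $W$, the variable $v_i^*=\langle He_i,v^*\rangle$ is $C\sqrt{h_i}$-subgaussian. So the first sum has mean at most $C\,\mathbb E|J|$. By the Cauchy–Schwarz inequality, the $i$-th term of the second sum has mean at most $Ch_ie^{-c/h}$. Lemma 2 now gives $\mathbb E\Omega\le Cke^{-c/h}$. By Markov's inequality, we may assume that $\Omega\le t$. We also assume the event of Lemma 4.

Let $z=u-u^*\in V_{s\cup s_0}$. By (13),

$$|\langle\nabla L(u^*),z\rangle|\le C\sqrt{(m+1)t}\,\|z\|.\tag{14}$$

Put $r_i=\ell_i(u_i)-\ell_i(u_i^*)-\ell_i'(u_i^*)z_i$. Every $\ell_i$ is convex, with $\ell_i''\ge1$ outside an interval of length $2R$. Thus $r_i\ge\frac12(|z_i|-2R)_+^2$. For $i\in G$, (6) gives $\ell_i''\ge1$ inside that interval too, so $r_i\ge z_i^2/2$. For $i\in J$ we use $z_i^2\le8R^2+2(|z_i|-2R)_+^2$. Together these bounds give $\Gamma(z)^2\le C(\sum_ir_i+|J|)$.

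Since $|J|\le\Omega\le t$, Lemma 4 yields

$$\sum_ir_i\ge c\|z\|^2-C(m+1)t .$$

Combining this with (14) and Young's inequality proves (11). □

**Theorem 1** *Let $X$ be any matrix and let $\beta_0$ satisfy (2). If $0<a_n\le c\,\delta$, then*

$$\mathcal P(\hat s\ne s_0)\le C\left(Pe^{-ca_n}+\frac{k\,e^{-c/h}}{a_n}\right).\tag{15}$$

**Proof**

Work on the event of Lemma 5. For $u\in V_s$,

$$\|u-u^*\|^2\ge\tfrac12\|(I-H_s)\eta\|^2-\|(I-H_s)v^*\|^2 .$$

Also $L_{s_0}\le L(u^*)$. Hence there are constants $c_1,C_1$ such that, for all $s\ne s_0$,

$$L_s-L_{s_0}\ge c_1\|(I-H_s)\eta\|^2-C_1(m+l)t .$$

Take $t=a_n/(4C_1)$. We may assume $t\ge1$, since otherwise (15) is trivial. Then

$$SIC(s)-SIC(s_0)\ge c_1\|(I-H_s)\eta\|^2+\tfrac34a_nm-\tfrac54a_nl .$$

If $m>2l$, the right side is positive. If $m\le2l$, then $l\ge1$ and $|s|\le2k$. The right side is then at least $(c_1\delta-\frac54a_n)l$, which is positive for $a_n\le c_1\delta/2$. □

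We now show that both terms in (15) are needed. In the next theorem, $k$ and $h$ are upper bounds defining a class of problems. Call $\beta_0$ *$\tau$-admissible* for $X$ if it satisfies (2), has between 1 and $k$ nonzero coordinates, has true-model leverages at most $h$, and has $\delta\ge\tau$.

Let $\delta^*=\delta^*(k,P,h)$ be the infimum of those $\tau$ with the following property. For every $n$ and every $n\times P$ design, some selector errs with probability at most $1/4$ at each $\tau$-admissible $\beta_0$. Selectors may be randomized and may depend on $X$, $k$, $h$ and $\tau$.

**Theorem 2** *For all $P\ge4$, $1\le k\le P$ and $0<h\le1$,*

$$c\left(\log P+k\,e^{-C/h}\right)\le\delta^*(k,P,h)\le C\left(\log P+k\,e^{-c/h}\right).$$

**Proof**

The upper bound follows from Theorem 1, with $a_n$ a large multiple of $\log P+ke^{-c/h}$.

*The term $\log P$.* Take orthogonal columns with entries $\pm1$ and $n\ge\max(P,1/h)$. The $P$ vectors $\sqrt{(\log P)/n}\,e_j$ are $(\log P)$-admissible. Each gives a law within Kullback–Leibler divergence $(\log P)/8$ of the law at $\beta_0=0$. By Fano's inequality, the maximal error is at least $7/8-\log2/\log P>1/4$. Hence $\delta^*\ge\log P$.

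*The design for the second term.* We may assume $k\ge2$. Put $q=k-1$ and $n_0=\lceil1/h\rceil$. Take $q$ small blocks of $n_0$ rows each and one large block of $n_1\ge n_0$ rows. Denote their indicator vectors, normalized to length one, by $b_1,\dots,b_q$ and $b_0$. Define

$$x_k=q^{-1/2}\sum_{j=1}^qb_j,\qquad x_j=b_j+q^{-1/2}(b_0-x_k)\quad(1\le j\le q).$$

These columns are orthonormal and span the vectors that are constant on blocks. So each subset of them has leverages at most $1/n_0\le h$. The other $P-k$ columns are taken orthonormal and supported on additional rows.

Let $\eta$ equal 1 on the large block, $\alpha_j\in[-1,1]$ on the $j$-th small block, and 0 on the additional rows. With $\bar\alpha$ the average of the $\alpha_j$, the coefficients are

$$\beta_k=\sqrt{qn_0}\,\bar\alpha,\qquad\beta_j=\sqrt{n_0}\,(\alpha_j-\bar\alpha)+\sqrt{n_1/q}\quad(j\le q).$$

Given $\tau$, choose $n_1$ so large that always $\beta_j\ge\sqrt\tau$ for $j\le q$. Then $\beta$ is $\tau$-admissible whenever $\beta_k=0$ or $\beta_k\ge\sqrt\tau$.

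*Two priors.* We use moment matching, as in [17]. Let $r$ be the odd number in $\{n_0+1,n_0+2\}$, and put $p_i=\frac25+\frac i{5r}$ for $0\le i\le r$. Let $\nu_+$ put mass $2^{1-r}\binom ri$ at $\mathrm{logit}(p_i)$ for odd $i$, and let $\nu_-$ do the same for even $i$. These are probability measures on $[-\frac12,\frac12]$ and mirror images of each other. Denote their means by $\pm\mu$.

An $r$-th finite difference annihilates polynomials of degree less than $r$. Hence $p(\alpha)$ has the same first $n_0$ moments under $\nu_+$ and $\nu_-$. As $r$ is odd,

$$\mathrm{logit}^{(r)}(x)=(r-1)!\,\big(x^{-r}+(1-x)^{-r}\big)\ge(r-1)!\,2^{r+1}.$$

The mean value theorem for finite differences gives

$$\mu\ge2(r-1)!\,(5r)^{-r}\ge(2/r)(5e)^{-r}.$$

Draw $\alpha_1,\dots,\alpha_q$ independently. With probability $1-1/n_0$, set $\alpha_j=0$. Otherwise draw it from $(\nu_++\nu_-)/2$ under the first prior and from $\nu_+$ under the second. Under both priors $\mathbb E\alpha_j^2\le1/(4n_0)$. The likelihood of a small block is a polynomial of degree at most $n_0$ in $p(\alpha_j)$. The two priors therefore induce the same law $\mathbb M$ of the responses.

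*Conclusion.* Let $\tau=q\mu^2/(4n_0)$, so that $\tau\ge ke^{-C/h}$. If $\tau<1$, the bound $\delta^*\ge\log P$ suffices. So assume $\tau\ge1$, and suppose that a selector $\tilde s$ errs with probability at most $1/4$ at every $\tau$-admissible vector.

Under the first prior, replace each $\alpha_j$ by $\alpha_j-\bar\alpha$, which makes $\beta_k=0$. By convexity, the divergence between the new law of the responses and $\mathbb M$ is at most $qn_0\mathbb E\bar\alpha^2/8\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. Thus $\mathbb M(k\in\tilde s)\le3/8$.

Under the second prior, $\beta_k$ has mean $2\sqrt\tau$ and variance at most $1/4$. By Chebyshev's inequality, $\beta_k\ge\sqrt\tau$ with probability at least $3/4$. Thus $\mathbb M(k\in\tilde s)\ge9/16$, a contradiction. Hence $\delta^*\ge\tau$. □

**Remark 1** Let $k/\log P\to\infty$. If $1/h\ge C\log(k/\log P)$, then $\delta^*\asymp\log P$, as in the linear model. If $1/h\le c\log(k/\log P)$, then $\delta^*\ge c\sqrt{k\log P}$. For fixed $h$ we have $\delta^*\asymp k$. The two constants in the exponents of Theorem 2 differ, and we do not determine the exact one.

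**Remark 2** The proof of Theorem 1 also covers responses $y_i\in\{-1,0,1\}$ for which $\mathcal P(y_i=1)=e^{\eta_i}\mathcal P(y_i=-1)$ and $\mathcal P(y_i\ne0)\ge c$. Rows with $y_i=0$ keep only the second term of $\ell_i$ and count as inactive. This includes Poisson regression with the log link: code the counts 0 and 1 as $-1$ and $1$, and larger counts as 0.

## 4 Discussion of the assumptions

Following [4], we say that $X$ satisfies the left-sided Sparse Riesz Condition (SRC) with rank $r$ and constant $\lambda>0$ if

$$\|X\beta\|^2\ge\lambda n\|\beta\|^2$$

for all $\beta$ with at most $r$ nonzero coordinates. For bounded designs of this kind, the leverage term disappears.

**Corollary 1** *Assume (2), left-sided SRC with rank $3k$ and constant $\lambda$, and $|x_{ij}|\le M$ for $j\in s_0$. There are constants $c,C$, depending only on $B$, $\lambda$ and $M$, such that $0<a_n\le c\,n\beta_{min}^2$ implies*

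$$\mathcal P(\hat s\ne s_0)\le CPe^{-ca_n}.$$

*In particular, if $P\to\infty$, then SIC is consistent whenever $C\log P\le a_n\le c\,n\beta_{min}^2$.*

**Proof**

SRC gives $\delta\ge\lambda n\beta_{min}^2$ and $h\le kM^2/(\lambda n)$. Moreover, $\lambda nk\beta_{min}^2\le\|\eta\|^2\le nB^2$. Therefore

$$\frac1h\ge\frac{\lambda^2n\beta_{min}^2}{M^2B^2}\ge ca_n .$$

For $a_n\ge1$, the second term of (15) is thus at most $Pe^{-ca_n}$. For $a_n<1$ the assertion is trivial. □

The corollary covers $k$ up to order $n/\log P$. The Fano argument of Theorem 2 applies to every design with bounded entries and $\log P\le n$, so the order $\log P$ cannot be lowered for any of them.

We next show that the likelihood has to be replaced. The cause is the classical second-order bias of maximum likelihood (cf. [9]). It can imitate a nonzero coefficient, and it can also cancel one.

**Theorem 3** *Let $k=4^d\to\infty$ and $n=kn_0$, where $n_0/\log k\to\infty$ and $n_0/k\to0$. There is an $n\times k$ matrix $X$ with entries $\pm1$, containing the intercept and satisfying $X^\top X=nI$, and there are two coefficient vectors, with $k-1$ and $k$ nonzero coordinates, with the following properties.*

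*(i) For large $k$, both vectors satisfy (2) with $B=1$, and*

$$n\beta_{min}^2\ge c\min\{k^2/n,\ n/k\}.$$

*(ii) Append any further columns to $X$, and minimize GIC over any family containing both supports. For every deterministic sequence $a_n$, the smaller of the two probabilities of selecting the true model tends to 0.*

**Proof**

Index $k$ blocks of $n_0$ rows by $z\in\{-1,1\}^{2d}$, and write $\mathrm{av}$ for the average over $z$. The columns are the $k$ Walsh functions $\prod_{i\in S}z_i$, $S\subseteq\{1,\dots,2d\}$. Put $\chi(z)=z_1z_2$ and take the standard bent function

$$\phi(z)=\prod_{i=1}^d\frac{1+z_{2i-1}+z_{2i}-z_{2i-1}z_{2i}}2 .$$

It has values $\pm1$, and all its Walsh coefficients are $\pm k^{-1/2}$. Those of $1,z_1,z_2$ are positive and that of $\chi$ is negative. Define

$$\eta^\gamma=\tfrac15\big(1+z_1+z_2+\phi+k^{-1/2}\chi\big)+\gamma\chi,\qquad b=\cosh(\tfrac15)\sinh^3(\tfrac15).$$

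The two vectors correspond to $\gamma=0$ and $\gamma=-b/n_0$. The coefficient of $\chi$ is $\gamma$, and all the others have modulus at least $k^{-1/2}/5$. Also $|\eta^\gamma|\le4/5+o(1)$. This proves (i).

Put $g=(1+z_1+z_2)/5$. Then

$$\sinh(g+\phi/5)=\cosh(\tfrac15)\sinh g+\sinh(\tfrac15)\,\phi\cosh g .$$

Direct calculation gives $\mathrm{av}(\chi\sinh g)=\sinh^3(\frac15)$. Since $\chi\cosh g$ depends only on $z_1$ and $z_2$, we have $\mathrm{av}(\chi\phi\cosh g)=O(k^{-1/2})$. Hence, for both values of $\gamma$,

$$\mathrm{av}(\chi\sinh\eta^\gamma)\to b.\tag{16}$$

In the model with all $k$ columns, the fitted log-odds of block $z$ are $\hat\alpha_z=\mathrm{logit}(\bar Y_z)$, where $\bar Y_z$ is the frequency of successes in the block. By Hoeffding's inequality, all $\bar Y_z$ lie in $[\frac15,\frac45]$ with probability tending to 1. We may therefore replace the logit by a fixed smooth function on $[0,1]$ that agrees with it on this interval. Taylor's formula then gives, uniformly in $z$,

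$$\mathbb E\hat\alpha_z=\eta_z^\gamma+\frac{\sinh\eta_z^\gamma}{n_0}+O(n_0^{-3/2}),\qquad\mathrm{Var}\,\hat\alpha_z=O(1/n_0).$$

The fitted coefficient of $\chi$ is $\hat\gamma=\mathrm{av}(\chi\hat\alpha)$. By (16) and the independence of the blocks,

$$n_0\hat\gamma=n_0\gamma+b+o(1)+O_{\mathcal P}\big(\sqrt{n_0/k}\big).$$

So $n_0\hat\gamma$ tends in probability to $b$ when $\chi$ is irrelevant, and to 0 when it is relevant.

Let $K(\cdot,\cdot)$ be the Bernoulli Kullback–Leibler divergence as a function of the two log-odds. Removing $\chi$ increases $-2l_n$ by

$$\Lambda=2n\inf\big\{\mathrm{av}\,K(\hat\alpha_z,\alpha_z):\ \mathrm{av}(\chi\alpha)=0\big\}.$$

The choice $\alpha=\hat\alpha-\hat\gamma\chi$ shows that $\Lambda\le n\hat\gamma^2/4$. For a lower bound, let $\omega$ be the Huber function, which is even and has $\omega(0)=0$ and $\omega''=1_{[-1,1]}$. When $|\hat\alpha_z|\le\log4$, we have $K(\hat\alpha_z,\alpha_z)\ge c\,\omega\big(\chi(z)(\hat\alpha_z-\alpha_z)\big)$. Jensen's inequality gives $\Lambda\ge cn\,\omega(\hat\gamma)$.

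Put $t_n=c'n/n_0^2$ with $c'>0$ small. With probability tending to 1, $\Lambda>t_n$ when $\chi$ is irrelevant and $\Lambda<t_n$ when it is relevant. If $a_n\le t_n$, GIC strictly prefers the wrong one of the two models in the first case. If $a_n>t_n$, it does so in the second case. □

**Remark 3** If $\sqrt{n\log P}\ll k\ll n/\log P$, both vectors satisfy $n\beta_{min}^2\gg\log P$. Provided the appended columns preserve SRC, Corollary 1 shows that SIC is consistent at both. For example, let $k\asymp n^{2/3}$ and let $P$ be polynomial in $n$. Then SIC needs $n\beta_{min}^2\gtrsim\log n$, whereas every GIC, including the extended BIC, can fail at $n\beta_{min}^2\asymp n^{1/3}$. For $k\ge n^{2/3}$ the example has $\beta_{min}\asymp k^{-1/2}$, the largest order that (2) allows. The proof applies to any penalty function of $s$ that does not depend on the responses.

## 5 Stepwise search

Several search procedures are compared numerically in [4]. For SIC we can prove that a simple one succeeds. It is a forward–backward method in the spirit of [18], run with a decreasing penalty.

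Let $j_0\ge0$ be the least integer with $2^{j_0}a_n\ge T^2n$. Start from the empty model and pass through the levels $b=2^{j_0}a_n,\,2^{j_0-1}a_n,\dots,a_n$. At level $b$, a *move* adds or deletes one variable and lowers $L_s+b|s|$ by more than $b/2$. Make moves, in any order, until none is available. The resulting model is called *$b$-stable* and starts the next level.

**Theorem 4** *Let $0<\lambda\le1$. There are constants $c,C$, depending only on $B$ and $\lambda$, with the following property. Assume (2), $\|x_j\|^2\le n$ for all $j$, left-sided SRC with rank $Ck$ and constant $\lambda$, and $0<a_n\le c\,n\beta_{min}^2$. Then, with probability at least*

$$1-C\big(Pe^{-ca_n}+ke^{-c/h}/a_n\big),$$

*the search returns $s_0$ after at most $Ck\log(2n)$ moves. Each move can be found with at most $P$ convex fits.*

**Proof**

Work on the event of Lemma 5 with $t=\varepsilon a_n$, where $\varepsilon=\varepsilon(B,\lambda)$ is small. As before, we may assume $t\ge1$. Write $u^*=X\beta^*$ with $\beta^*$ supported on $s_0$, and put $\mathcal E(s)=L_s-L(u^*)$. Applying (12) to $s_0\setminus\{j\}$ gives $\lambda n(\beta_j^*-\beta_{0,j})^2\le Ct$. Hence $|\beta_j^*|\ge\beta_{min}/2$ for $j\in s_0$.

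*Stable models.* Let $b\ge a_n$, and let $s\ne s_0$ be $b$-stable with $|s\cup s_0|$ within the rank of SRC. Let $\hat u=X\hat\beta$, with $\hat\beta$ supported on $s$, minimize $L$ on $V_s$. Then $g=\nabla L(\hat u)$ is orthogonal to $V_s$. Since $\ell_i''\le2$,

$$L(\hat u+z)\le L_s+\langle g,z\rangle+\|z\|^2 .$$

Taking $z$ proportional to $x_j$ and using stability, we obtain

$$n\hat\beta_j^2\ge b/2\quad(j\in s),\qquad\langle g,x_j\rangle^2\le6nb\quad(j\notin s).$$

Put $A^2=n\sum_{j\in s_0\setminus s}(\beta_j^*)^2$, so that $A^2\ge nl\beta_{min}^2/4\ge la_n$. By convexity,

$$\mathcal E(s)\le\langle g,\hat u-u^*\rangle=-\sum_{j\in s_0\setminus s}\beta_j^*\langle g,x_j\rangle\le A\sqrt{6bl}.$$

By (11) and SRC,

$$\mathcal E(s)\ge c\lambda(A^2+mb/2)-C(m+1)t .$$

Since $m+1\le2(m+l)$, the last term is absorbed when $\varepsilon$ is small. Thus

$$c\,(A^2+mb)\le\mathcal E(s)\le A\sqrt{6bl}.$$

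It follows that $l\ge1$, $A^2\le Cbl$, $\mathcal E(s)\le Cbl$ and $m\le Cl$. Consequently, for some $C_2=C_2(B,\lambda)\ge1$,

$$\mathcal E(s)+b|s|\le C_2bk,\tag{17}$$

$$n\beta_{min}^2\le C_2b.\tag{18}$$

Inequality (17) also holds for $s=s_0$, because $\mathcal E(s_0)\le0$.

*Sizes along the search.* From $0\le\rho'\le T$ we get $L(0)-\inf L\le n(TR+T^2/2)\le T^2n$. So the empty model is stable at the first level.

Suppose that a level ends at a model satisfying (17), and let $b'=b/2$ be the next level. Every model $s'$ visited at level $b'$ satisfies

$$\mathcal E(s')+b'|s'|\le2C_2b'k .$$

Inequality (11) holds for models of every size, and for small $\varepsilon$ it gives $\mathcal E(s')\ge-b'(|s'|+1)/2$. Hence $|s'|\le4C_2k+1$, and this level has at most $4C_2k+1$ moves. If the rank of SRC is at least $(4C_2+2)k$, the level again ends at a model satisfying (17). By induction this holds at all of the at most $C\log(2n)$ levels.

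At the last level $b=a_n$, and (18) is false when $c<1/C_2$. The final model is therefore $s_0$. □

If the entries of the relevant columns are bounded, the leverage term disappears as in Corollary 1. The optimal condition $n\beta_{min}^2\gtrsim\log P$ is then attained with $O(kP\log n)$ convex fits.

## References

1. Chen, J., Chen, Z.: Extended BIC for small-n-large-P sparse GLM. Statistica Sinica **22** (2012) 555–574
2. Fan, Y., Tang, C.Y.: Tuning parameter selection in high dimensional penalized likelihood. Journal of the Royal Statistical Society, Series B **75** (2013) 531–552
3. Shen, X., Pan, W., Zhu, Y., Zhou, H.: On constrained and regularized high-dimensional regression. Annals of the Institute of Statistical Mathematics **65** (2013) 807–832
4. Szymanowski, H., Mielniczuk, J.: Selection consistency of GIC for small-n-large-p sparse logistic regression model. Institute of Computer Science, Polish Academy of Sciences
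5. Loh, P.L., Wainwright, M.J.: Support recovery without incoherence: a case for nonconvex regularization. Annals of Statistics **45** (2017) 2455–2482
6. Lee, J., Chae, M., Martin, R.: Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359
7. Pokarowski, P., Rejchel, W., Sołtys, A., Frej, M., Mielniczuk, J.: Improving Lasso for model selection and prediction. arXiv:1907.03025
8. Huang, J., Jiao, Y., Kang, L., Liu, J., Liu, Y., Lu, X.: A support detection and root finding approach for learning high-dimensional generalized linear models. arXiv:2001.05819
9. Lin, L., Su, F., Mou, W., Ding, P., Wainwright, M.J.: When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909
10. Friedman, J., Hastie, T., Tibshirani, R.: Additive logistic regression: a statistical view of boosting. Annals of Statistics **28** (2000) 337–407
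11. Fithian, W., Hastie, T.: Local case-control sampling: efficient subsampling in imbalanced data sets. Annals of Statistics **42** (2014) 1693–1724
12. Powell, J.L.: Symmetrically trimmed least squares estimation for Tobit models. Econometrica **54** (1986) 1435–1460
13. Hsu, D., Kakade, S.M., Zhang, T.: A tail inequality for quadratic forms of subgaussian random vectors. Electronic Communications in Probability **17**(52) (2012) 1–6
14. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press (2013)
15. Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM Journal on Computing **41** (2012) 1704–1721
16. Cohen, M.B., Musco, C., Pachocki, J.: Online row sampling. In: Proceedings of APPROX/RANDOM (2016)
17. Lepski, O., Nemirovski, A., Spokoiny, V.: On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields **113** (1999) 221–253
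18. Zhang, T.: Adaptive forward-backward greedy algorithm for learning sparse representations. IEEE Transactions on Information Theory **57** (2011) 4689–4708
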